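\documentclass[aps,pre,amssymb,amsmath,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\def\perm{\mathrm{perm}}
\def\var{\mathrm{var}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cT{\mathcal T}
\def\cN{\mathcal N}
\def\cZ{\mathcal Z}
\begin{document}

\title{Linearization of permanent statistics with log-Lipschitz entries in classical $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eigenvalue statistic $\perm(\psi_i(T_j))$ of Luque and Vivo for large $N$, at any fixed $\beta>0$, in the Gaussian, Laguerre and Jacobi ensembles (with exponents $\alpha,\gamma\ge1/2$ such that $\alpha/N$ and $\gamma/N$ converge). The $N$ functions $\psi_i$ are positive and have $L$-Lipschitz logarithms. They are otherwise arbitrary, and $L\ge1$ may grow with $N$ at any rate. We prove that the logarithm of the permanent is a linear statistic plus a remainder of variance $o(L^2)$. On the scale $L$ it is therefore Gaussian, possibly degenerate. The same holds for optimal assignment costs with arbitrary Lipschitz cost functions, with no uniqueness assumption on the dual potentials. The corresponding statement for independent points is false. For the Jacobi weight and bounded $L$ we also obtain every moment of the permanent with relative error $o(1)$.
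\end{abstract}
\maketitle

\section{Introduction}

The unordered eigenvalues of an invariant random matrix, and more generally of a $\beta$-ensemble, have the joint density
\begin{equation}\label{jpd}
P(T_1,\dots,T_N)=\frac1Z\prod_{j<k}|T_j-T_k|^\beta\prod_{j=1}^N\omega(T_j).
\end{equation}
We fix $\beta>0$, write $\langle\cdot\rangle$ for averages under \eqref{jpd}, and let $N\to\infty$. The weight $\omega=e^{-NV_N}$ is one of the following, each listed with an auxiliary polynomial $p$:
\begin{align*}
\omega(x)&=e^{-NV(x)}, & x&\in\R, & p(x)&=1, &&(\textsf G)\\
\omega(x)&=x^{\alpha-1}e^{-Nx}, & x&>0, & p(x)&=x, &&(\textsf L)\\
\omega(x)&=x^{\alpha-1}(1-x)^{\gamma-1}, & 0&<x<1, & p(x)&=x(1-x). &&(\textsf J)
\end{align*}
Here $V$ is a fixed smooth function with $V''$ between two positive constants, which includes the Gaussian case. The exponents $\alpha,\gamma\ge1/2$ may depend on $N$, and $\alpha/N$, $\gamma/N$ have finite limits. These assumptions hold throughout. They cover the transmission eigenvalues of a chaotic cavity whose leads carry proportional numbers $N_1,N_2$ of channels: this is $(\textsf J)$ with $\beta=1,2,4$, $\gamma=1$ and $\alpha=\frac\beta2(|N_1-N_2|+1)$ \cite{beenakker}.

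We use some standard facts \cite{books}. The empirical measure $\hat\mu=\frac1N\sum_j\delta_{T_j}$ converges in probability to a measure $\mu=\rho(x)dx$ on an interval $I=(t_-,t_+)$, and on $I$
\begin{equation}\label{equil}
\rho(x)=\frac{S(x)}{p(x)}\sqrt{(t_+-x)(x-t_-)},\qquad \lim_N V_N'(x)=\beta\,\mathrm{P.V.}\!\int\frac{d\mu(y)}{x-y},
\end{equation}
with $S$ smooth and positive on $\bar I$. With probability tending to one, all eigenvalues lie in any given neighbourhood of $\bar I$. Also $\int p\,d\hat\mu\to\int p\,d\mu$ in mean square.

A smooth \emph{linear statistic} $\sum_jf(T_j)$ has Gaussian fluctuations \cite{johansson,dp}, with the universal variance
\begin{equation}\label{Sigma}
\Sigma(f)=\frac1{2\beta}\sum_{k\ge1}k\,c_k^2,\qquad\text{where}\quad f\Big(\frac{t_++t_-}2+\frac{|I|}2\cos\theta\Big)=\sum_{k\ge0}c_k\cos k\theta .
\end{equation}
For the conductance $\sum_jT_j$ this is $|I|^2/(8\beta)$.

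Luque and Vivo \cite{lv} proposed to study the \emph{nonlinear statistic}
\begin{equation}\label{permdef}
\cT(T_1,\dots,T_N)=\perm(\psi_i(T_j))=\sum_{\pi\in\mathfrak S_N}\prod_{j=1}^N\psi_{\pi(j)}(T_j).
\end{equation}
For $\beta=2$ they wrote $\langle\cT\rangle$ as a hyperdeterminant, which is a sum of $N!$ determinants. Their large $N$ analysis, continued in \cite{cdlv}, concerns the case where only a bounded number of the $\psi_i$ differ from $1$. The multilinear statistics of Lytova and Pastur \cite{lp} also have bounded order.

For permanents with $N$ nontrivial rows, the closest results concern deterministic or independent points.
\begin{enumerate}
\item When all entries are of comparable size, McCullagh \cite{mccullagh} and Pal \cite{pal} proposed determinantal asymptotics, which were recently proved \cite{dense}. Harchaoui, Liu and Pal \cite{hlp} treated independent points in this regime.
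\item When the entries vary exponentially fast, $\log\cT$ approaches the cost of an optimal assignment. For independent points such costs are Gaussian under uniqueness assumptions on the dual (Kantorovich) potentials, and non-Gaussian limits occur without them \cite{ot,dgm}.
\end{enumerate}

Our aim is to show that for eigenvalues a single statement covers both regimes and everything between them, with no uniqueness assumption. If the $\psi_i$ are positive and the $\log\psi_i$ are $L$-Lipschitz, where $L\ge1$ may grow at any rate, then $\log\cT$ is a linear statistic up to a remainder of variance $o(L^2)$.

The mechanism is as follows. A nonlinear fluctuation requires two competing dual potentials. Because permanents satisfy an exchange inequality, two such potentials can be cut and pasted along the level sets of their difference. The statistic would then respond strongly to high-frequency noise added to the eigenvalues. But the eigenvalue counting function already fluctuates with variance of order $\log N$, so no Lipschitz statistic can detect such noise.

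Section \ref{main} proves this result. Section \ref{jacobi} gives explicit formulas for the Jacobi weight: a strong Szeg\H{o} formula for the moments of $\cT$ when $L$ is bounded, and the limit law of monomial symmetric functions with large parts when $\lim\alpha/N>0$. Section \ref{concl} concludes. The appendices contain the estimates on the ensemble (\ref{AppA}), on dense permanents (\ref{AppB}) and on linear statistics (\ref{AppC}).

\section{Linearization formula for statistics of permanents for all $\beta$}\label{main}

\begin{theorem}\label{T1}
Let $L\ge1$, and let $\psi_1,\dots,\psi_N$ be positive functions such that every $\log\psi_i$ is $L$-Lipschitz. All these data may depend on $N$ in any way. Put $f_N(y)=\langle\log\cT(y,T_2,\dots,T_N)\rangle$. Then
\begin{equation}\label{lin}
\boxed{\ \var\Big(\log\cT-\sum_{j=1}^Nf_N(T_j)\Big)=o(L^2).\ }
\end{equation}
Moreover, for every real $s$,
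\[
\big\langle e^{is(\log\cT-\langle\log\cT\rangle)/L}\big\rangle=e^{-s^2\Sigma(f_N)/(2L^2)}+o(1),
\]
and $\var\log\cT=\Sigma(f_N)+o(L^2)$, where $\Sigma(f_N)\le L^2|I|^2/(8\beta)$.
\end{theorem}

We extend the $\log\psi_i$ to $\R$ with the same Lipschitz constant. Only two properties of $L^{-1}\log\cT$ will be used.

A \emph{Lipschitz statistic} is a sequence of symmetric functions $F:\R^N\to\R$ with $|F(X)-F(Y)|\le C\sum_j|X_j-Y_j|$, where $C$ does not depend on $N$.

It has the \emph{exchange property} if the following holds for each fixed $r$. Let $X,Y$ have all their coordinates in some fixed neighbourhood of $\bar I$, and let $X_j=Y_j$ for $j>r$. Let $X^{(k)},Y^{(k)}$ be obtained by exchanging $X_1$ with $Y_k$. Then, uniformly in $X$ and $Y$,
\begin{equation}\label{exch}
F(X)+F(Y)\le\max_{1\le k\le r}\big[F(X^{(k)})+F(Y^{(k)})\big]+o(1).
\end{equation}
Without the error term, this is the axiom of valuated matroids and $M$-concave functions \cite{murota}.

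\begin{theorem}\label{T2}
Let $F$ be a Lipschitz statistic with the exchange property, and put $f_N(y)=\langle F(y,T_2,\dots,T_N)\rangle$.
\begin{enumerate}
\item[(a)] If the functions $\tilde f_N$ are uniformly Lipschitz and the oscillation of $f_N-\tilde f_N$ on $I$ tends to zero, then $\var\big(F-\sum_j\tilde f_N(T_j)\big)\to0$.
\item[(b)] $\langle e^{is(F-\langle F\rangle)}\rangle=e^{-s^2\Sigma(f_N)/2}+o(1)$ for every real $s$, and $\var F=\Sigma(f_N)+o(1)$.
\end{enumerate}
\end{theorem}

We need some notation. For a bounded function $v$, let $T^v$ be the configuration of the points $T_j+v(T_j)/N$, and put $F^v(T)=F(T^v)$. For $v,w\in C_c^\infty(I)$, the function $F^v$ is again a Lipschitz statistic, and $(F^v)^w=F^{v+w}+O(1/N)$. Let $\cN_T(E)=\#\{j:T_j\le E\}$. Finally, define the noise
\begin{equation}\label{noise}
\xi_K(x)=\frac1{\sqrt{H_K}}\sum_{k=1}^K\frac1{\sqrt k}\Big(\zeta_{2k-1}\cos\frac{\pi kx}{|I|}+\zeta_{2k}\sin\frac{\pi kx}{|I|}\Big),\qquad H_K=\sum_{k=1}^K\frac1k,
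\end{equation}
where the $\zeta_m$ are standard Gaussians, independent of each other and of everything else. Each $\xi_K(x)$ has variance one. Its covariance at two distinct points of $I$ tends to zero as $K\to\infty$.

The proof rests on three tools, which are established in Appendix \ref{AppA}. They do not involve the exchange property.

\begin{lemma}[Zero--one law]\label{L1}
A Lipschitz statistic $F$ has a bounded centred fourth moment. If $F^v-F\to0$ in probability for every $v\in C_c^\infty(I)$, then $\var F\to0$.
\end{lemma}

\begin{lemma}[The noise is invisible]\label{L2}
For a Lipschitz statistic $F$ and $v\in C_c^\infty(I)$,
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\E\big\langle(F^{v\xi_K}-F)^2\big\rangle=0 .
\]
\end{lemma}

\begin{lemma}[Flux of a displacement]\label{L3}
For each compact interval $J\subset I$ there is a constant $C_J$ such that, for every step function $v$ supported in $J$,
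\[
\limsup_{N\to\infty}\Big\langle\int|\cN_T-\cN_{T^v}-\rho v|\,dE\Big\rangle\le C_J\int|v|^{2/3}dE .
\]
\end{lemma}

\subsection{Two ways of perturbing the spectrum}

We begin the proof of Theorem \ref{T2}(a). It suffices to prove it along some subsequence of any given subsequence. Subtracting a linear statistic does not affect \eqref{exch}. After subtracting $\sum_j\tilde f_N(T_j)$ and rescaling, we may therefore assume that $F$ has Lipschitz constant $1$ and that the oscillation of $f_N$ on $I$ tends to zero. We must show that $\var F\to0$. Matching two configurations in increasing order gives
\begin{equation}\label{W1}
|F(X)-F(Y)|\le\int|\cN_X-\cN_Y|\,dE .
\end{equation}

The perturbation $T^v$ moves many eigenvalues by a small amount. We compare it with one that moves a few eigenvalues by a large amount. Let $\cZ$ be the group of integer-valued step functions with compact support in $I$ and rational jump points. For $h\in\cZ$, form a configuration $T[h]$ as follows. Where $h$ jumps up by $k$, delete the $k$ nearest eigenvalues. Where $h$ jumps down by $k$, insert $k$ points. This is well defined with probability tending to one, and $\cN_T-\cN_{T[h]}\to h$ in $L^1$, in probability. For instance,
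\[
\chi_{ab}=\mathbf 1_{[a,\infty)}-\mathbf 1_{[b,\infty)}
\]
moves one eigenvalue from $a$ to $b$. Set
\[
\Lambda_N(h)=F(T[h])-F(T),\qquad \Gamma_N(\rho v)=F^v(T)-F(T).
\]

Along a subsequence these variables converge jointly in law, for all $h\in\cZ$ and all step functions $v$ with rational jump points and values. Call the limits $\Lambda(h)$ and $\Gamma(\rho v)$. From now on $\E$ also averages over them. By \eqref{W1} and the bound $|F^v-F^w|\le\int|v-w|\,d\hat\mu$, both limits are $1$-Lipschitz for the $L^1$ norm of their argument. Hence $\Lambda$ extends to the integer-valued functions of $L^1(I)$, and $\Gamma$ extends to $L^1(I)$. The same bound shows that the joint convergence holds for all $v\in C_c^\infty(I)$.

Let $[u]$ denote $u$ rounded towards zero. The limits have three properties.
\begin{enumerate}
\item[(i)] For $u\in L^1$ supported in a compact interval $J\subset I$,
\[
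\E|\Gamma(u)-\Lambda([u])|\le C'_J\int|u|^{2/3}.
\]
Indeed, \eqref{W1} and Lemma \ref{L3} give $\E|\Gamma(\rho v)-\Lambda(h)|\le C_J\int|v|^{2/3}+\|\rho v-h\|_1$ for step functions. This extends by continuity. Now take $\rho v=u$ and $h=[u]$, and use $|u-[u]|\le|u|^{2/3}$.

\item[(ii)] For $u,w\in C_c^\infty(I)$, we have $\E|\Gamma(w+u\xi_K)-\Gamma(w)|\to0$ as $K\to\infty$. This follows from Fatou's lemma and Lemma \ref{L2} applied to $F^{w/\rho}$.

\item[(iii)] Almost surely, if $h,h'\in\cZ$ and $h-h'$ jumps down at $b$, then there is a point $a$ where it jumps up such that
\[
\Lambda(h)+\Lambda(h')\le\Lambda(h-\chi_{ab})+\Lambda(h'+\chi_{ab}).
\]
To see this, first move a sufficiently large fixed number of the nearest eigenvalues exactly onto each jump point of $h$ and $h'$. This changes the relevant values of $F$ by $o(1)$ in probability. Then $T[h]$ and $T[h']$ agree except for a bounded number of points. The extra points of $T[h]$ sit at the downward jumps of $h-h'$, and those of $T[h']$ at the upward jumps. Apply \eqref{exch} with $X_1=b$.
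\end{enumerate}

\subsection{The functional $\Lambda$ is linear}

Fix $h_0\in\cZ$ and put $\kappa(a,b)=\Lambda(h_0+\chi_{ab})-\Lambda(h_0)$. This is $1$-Lipschitz in each variable, and $\kappa(a,a)=0$. For distinct rational $a,b,b'$, apply (iii) to $h_0+\chi_{ab}$ and $h_0+\chi_{bb'}$ at the point $b$. Both possible outcomes give the pair $h_0$, $h_0+\chi_{ab'}$. By continuity, for all $a,b,b'\in I$,
\begin{equation}\label{tri}
\kappa(a,b)+\kappa(b,b')\le\kappa(a,b').
\end{equation}

Call a $1$-Lipschitz function $q$ on $I$ a \emph{potential} if $\kappa(a,b)\le q(b)-q(a)$ for all $a,b$. By \eqref{tri}, each $q_a=\kappa(a,\cdot)$ is a potential. Every potential satisfies
\begin{equation}\label{super}
\Lambda(h_0+h)-\Lambda(h_0)\le\int q'h\,dx
\end{equation}
for all integer-valued $h\in L^1(I)$. This is the usual upper bound for $M$-concave functions \cite{murota}. To prove it for $h\in\cZ$, apply (iii) to $h_0+h$ and $h_0$. This gives $\Lambda(h_0+h)\le\Lambda(h_0+h-\chi_{ab})+\kappa(a,b)$, where $h-\chi_{ab}$ has smaller total variation than $h$. Induction and continuity give \eqref{super}.

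Now fix rational $a<b$ in $I$, and let
\[
g=q_b-q_a,\qquad \Delta=g(b)-g(a)=-\kappa(a,b)-\kappa(b,a)\ge0 .
\]
We claim that $\Delta=0$ almost surely.

For any Borel set $\mathcal B\subset\R$, the function
\[
q(x)=q_a(x)+\int_0^{g(x)}\mathbf 1_{\mathcal B}(t)\,dt
\]
is a potential, because each of its increments lies between the corresponding increments of $q_a$ and $q_b$. Its derivative is $q_a'+\mathbf 1_{\mathcal B}(g)g'$ almost everywhere. Choose $u\in C_c^\infty(I)$ equal to $1$ on $[a,b]$. The area formula for Lipschitz functions \cite{eg} gives
\[
\int\mathbf 1_{\mathcal B}(g)\,g'\,u\,\xi_K\,dx=\int_{\mathcal B}Y_K(t)\,dt,\qquad
Y_K(t)=\sum_{x:\,g(x)=t}\mathrm{sgn}\,g'(x)\;u(x)\,\xi_K(x).
\]
For almost every $t$ the sum is finite, and $g'$ exists and is nonzero at its points.

Let $M>0$. Use \eqref{super} with $h=[Mu\xi_K]$ and $\mathcal B=\{Y_K<0\}$. The Lipschitz property of $\Lambda$ gives
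\begin{equation}\label{gain}
\Lambda([Mu\xi_K])\le2\|h_0\|_1+|I|+M\int q_a'\,u\,\xi_K\,dx-M\int Y_K(t)^-\,dt ,
\end{equation}
where $Y^-=\max(-Y,0)$. Condition on $\Lambda$. The first integral has mean zero. For almost every $t\in(g(a),g(b))$ the level set is finite and meets $[a,b]$. Hence $Y_K(t)$ is a centred Gaussian whose variance tends to $\sum_{g(x)=t}u(x)^2\ge1$. By Fatou's lemma,
\[
\limsup_{K\to\infty}\E\,\Lambda([Mu\xi_K])\le2\|h_0\|_1+|I|-\frac{M}{\sqrt{2\pi}}\,\E\Delta .
\]
By (i) and (ii), the left side is at least $-CM^{2/3}$, with $C$ independent of $M$. Letting $M\to\infty$ proves the claim.

Thus, almost surely,
\[
\Lambda(h_0+\chi_{ab})+\Lambda(h_0-\chi_{ab})=2\Lambda(h_0)
\]
for all $h_0\in\cZ$ and all rational $a,b$. On the step functions of a given finite grid, $\Lambda$ is a function on $\mathbb Z^n$ that is affine in each variable, and so is a polynomial. It is Lipschitz and vanishes at $0$, so it is linear. Consequently there is a random function $\tau$ with $|\tau|\le1$ such that
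\begin{equation}\label{Llin}
\Lambda(h)=\int\tau h\,dx .
\end{equation}

Next we show that $\E\tau=0$. By symmetry, $f_N(b)-f_N(a)$ is the average, over $T$ and $j$, of the difference between the values of $F$ when $T_j$ is replaced by $b$ and by $a$. This difference is bounded by $|b-a|$. If $T_j$ is within $\varepsilon$ of a rational point $x\in I$, it equals $\Lambda_N(\chi_{xb})-\Lambda_N(\chi_{xa})+O(\varepsilon)$. In the limit, $\Lambda(\chi_{xb})-\Lambda(\chi_{xa})=\int_a^b\tau$ for every $x$. Using a finite $\varepsilon$-net of points $x$ and letting $\varepsilon\to0$, we obtain, for all rational $a,b\in I$,
\begin{equation}\label{mean0}
\E\int_a^b\tau\,dx=\lim_N\big(f_N(b)-f_N(a)\big)=0 .
\end{equation}

\subsection{End of the proofs}

Put $\Gamma_0(u)=\Gamma(u)-\int\tau u\,dx$, and fix a compact interval $J\subset I$. By (i) and \eqref{Llin}, there is a smallest constant $C_*<\infty$ such that
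\[
\E|\Gamma_0(u)|\le C_*\int|u|^{2/3}\qquad\text{for all smooth $u$ supported in $J$.}
\]
We show that $C_*=0$ by a fractional moment argument, as for multiplicative cascades \cite{kp}. Since $\int\tau u\xi_K\to0$ in mean square, (ii) also holds for $\Gamma_0$. Hence, with $\zeta$ a standard Gaussian,
\[
\E|\Gamma_0(u)|=\lim_{K\to\infty}\E\big|\Gamma_0\big(u(1+\varepsilon\xi_K)\big)\big|\le C_*\,\E|1+\varepsilon\zeta|^{2/3}\int|u|^{2/3}.
\]
For small $\varepsilon$ we have $\E|1+\varepsilon\zeta|^{2/3}=1-\varepsilon^2/9+o(\varepsilon^2)<1$. Therefore $C_*=0$, and $\Gamma(u)=\int\tau u\,dx$.

In particular $F^{v+w}-F^v-F^w+F\to0$ in probability for all $v,w\in C_c^\infty(I)$. Lemma \ref{L1}, applied to $F^v-F$, shows that $\var(F^v-F)\to0$. The variables $F^v-F$ are bounded, and by \eqref{mean0} their mean tends to $\E\int\tau\rho v=0$. So $F^v-F\to0$ in probability. A second application of Lemma \ref{L1} gives $\var F\to0$. This proves Theorem \ref{T2}(a).

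For (b), pass to a subsequence along which $f_N$, minus a constant, converges uniformly on $\bar I$ to a Lipschitz function $f$. Choose smooth, uniformly Lipschitz functions $f^{(n)}$ that are polynomials on $I$ and converge to $f$ uniformly there. Part (a) and a diagonal argument give
\[
\lim_{n\to\infty}\limsup_{N\to\infty}\var\Big(F-\sum_jf^{(n)}(T_j)\Big)=0 .
\]
By Appendix \ref{AppC}, the centred sum $\sum_jf^{(n)}(T_j)$ tends to a Gaussian of variance $\Sigma(f^{(n)})$. For a function with Lipschitz constant $C$, Parseval's identity gives
\begin{equation}\label{pars}
\sum_kk^2c_k^2\le C^2|I|^2/4 .
\end{equation}
Hence $\Sigma(f_N)$ and $\Sigma(f^{(n)})$ both tend to $\Sigma(f)$. This gives the Gaussian limit. The variances converge because the fourth moments are bounded.\qed

\begin{proof}[Proof of Theorem \ref{T1}]
The function $F=L^{-1}\log\cT$ is a Lipschitz statistic, and the bound on $\Sigma(f_N)$ follows from \eqref{pars}. It remains to verify \eqref{exch}. Passing to subsequences, we may assume that either $L\to\infty$ or $L$ is bounded.

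For any nonnegative functions $\psi_i$,
\begin{equation}\label{switch}
\cT(X)\,\cT(Y)\le\sum_{k=1}^r\cT(X^{(k)})\,\cT(Y^{(k)}).
\end{equation}
Indeed, a term on the left is a pair of matchings of the rows, one to the columns of $X$ and one to the columns of $Y$. Superpose them, identifying the columns with $j>r$. The alternating path that starts at $X_1$ ends at some $Y_k$ with $k\le r$. Switching the two matchings along this path gives a term of $\cT(X^{(k)})\cT(Y^{(k)})$ with the same weight, and this operation is injective. So \eqref{exch} holds with error $(\log r)/L$, which settles the case $L\to\infty$.

If $L$ is bounded, apply Proposition \ref{P} below, with $\nu$ the empirical measure of $X$. Each of the four configurations $X,Y,X^{(1)},Y^{(1)}$ has $d_{ik}=O(r/N)$. On all four, $\log\cT$ is therefore given by the same constant and the same linear statistic, up to $o(1)$. This implies \eqref{exch}.
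\end{proof}

\begin{Example}[Optimal assignments]
Let $\phi_1,\dots,\phi_N$ be any $1$-Lipschitz functions, and let
\[
F=\max_{\pi\in\mathfrak S_N}\sum_j\phi_{\pi(j)}(T_j).
\]
Taking $\psi_i=e^{L\phi_i}$ and $L\to\infty$ in \eqref{switch} shows that \eqref{exch} holds with no error. So Theorem \ref{T2} applies, and every limit law of $F-\langle F\rangle$ is Gaussian, possibly degenerate.

This fails for independent points with law $\mu$, on their natural scale $\sqrt N$. If $\phi_i(x)=-|x-y_i|$, where the $y_i$ are the quantiles of $\mu$, then $-F/\sqrt N$ converges to the $L^1$ norm of a time-changed Brownian bridge \cite{dgm}.
\end{Example}

\begin{Example}[Schur functions]
Take the Jacobi weight with $\lim\alpha/N>0$, so that $t_->0$. Let $\lambda$ be partitions with at most $N$ parts and $\lambda_1\to\infty$. Then Theorem \ref{T2} applies to $F=\lambda_1^{-1}\log s_\lambda$, evaluated at the points $\max(T_j,t_-/2)$.

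It is Lipschitz because $s_\lambda$ has nonnegative coefficients and degree $\lambda_1$ in each variable. To check \eqref{exch}, move $X_1,\dots,X_r,Y_1,\dots,Y_r$ so that they are $1/\lambda_1$ apart, which changes $F$ by $o(1)$. Write $s_\lambda$ as a ratio of determinants and apply the Pl\"ucker relation to the numerator. The Vandermonde factors that involve the common points cancel. This gives \eqref{switch} for $s_\lambda$ with an extra factor of at most $(C\lambda_1)^{2r}$, which is enough.
\end{Example}

\begin{Example}
The exchange property cannot be dropped. If $\mathcal G=\sum_jT_j$, then $|\mathcal G-\langle\mathcal G\rangle|$ is a Lipschitz statistic with a non-Gaussian limit. For the same reason, Theorem \ref{T1} does not extend to a sum of two permanents.
\end{Example}

\section{Explicit formulas for the Jacobi weight}\label{jacobi}

\subsection{Bounded $L$: a strong Szeg\H{o} formula}

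Suppose that $L$ is bounded, and let $\nu$ be a probability measure on a fixed compact interval. For $g\in\R^N$ put
\[
\varphi(x)=\log\Big(\frac1N\sum_i\psi_i(x)e^{-g_i}\Big),\qquad a_i(x)=\psi_i(x)\,e^{-g_i-\varphi(x)} .
\]
The convex function $g\mapsto\sum_ig_i+N\int\varphi\,d\nu$ is unchanged when a constant is added to all the $g_i$, and it is coercive modulo constants. We choose $g$ to be a minimizer. Then the Schr\"odinger (Sinkhorn) equations hold:
\begin{equation}\label{schr}
\frac1N\sum_ia_i(x)=1,\qquad\int a_i\,d\nu=1 .
\end{equation}
Define the $N\times N$ matrix $G$ by $G_{ik}=\frac1N\big(\int a_ia_k\,d\nu-1\big)$.

The next statement is a variant of McCullagh's formula \cite{mccullagh,dense} in which the matrix need only be nearly doubly stochastic. We prove it in Appendix \ref{AppB}.

\begin{proposition}\label{P}
Let $x_1,\dots,x_N$ lie in the same compact interval, and put $d_{ik}=\frac1N\sum_ja_i(x_j)a_k(x_j)-\int a_ia_k\,d\nu$. If $L$ is bounded and $\frac1N\sum_{i,k}d_{ik}^2\to0$, then
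\[
\cT(x_1,\dots,x_N)=\frac{N!}{\sqrt{\det(1-G)}}\exp\Big(\sum_ig_i+\sum_j\varphi(x_j)\Big)\,(1+o(1)).
\]
\end{proposition}

\begin{theorem}\label{T3}
Take the Jacobi weight, and let the $\psi_i$ be positive with uniformly Lipschitz logarithms on $[0,1]$. Define $g$, $\varphi$ and $G$ with $\nu=\mu_N$, the law of $T_1$. Then, for every real $s$,
\begin{equation}\label{szego}
\boxed{\ \langle\cT^s\rangle=\left(\frac{N!\,\exp\big(\sum_ig_i+N\int\varphi\,d\mu_N\big)}{\sqrt{\det(1-G)}}\right)^{\!s}e^{s^2\Sigma(\varphi)/2}\,(1+o(1)).\ }
\end{equation}
\end{theorem}

\begin{proof}
The functions $a_ia_k$ are uniformly Lipschitz. By \eqref{poinc} below, $\langle d_{ik}^2\rangle\le C/N^2$ at the eigenvalues. So the hypothesis of Proposition \ref{P} holds in probability. Let $W$ be $\log\cT$ minus the logarithm of the large bracket in \eqref{szego}. Then $W=\sum_j\varphi(T_j)-N\int\varphi\,d\mu_N+o(1)$ in probability. By Theorem \ref{T2}(b), applied to this linear statistic, $W$ is asymptotically a centred Gaussian of variance $\Sigma(\varphi)$. It is also a tight Lipschitz statistic, so all its exponential moments are bounded (Appendix \ref{AppA}). Hence $\langle e^{sW}\rangle=e^{s^2\Sigma(\varphi)/2}+o(1)$.
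\end{proof}

For $s=1$ and $\beta=2$, formula \eqref{szego} evaluates the hyperdeterminant of \cite{lv} asymptotically, using the one-point density and a single determinant. When all the $\psi_i$ are equal, $G=0$ and it reduces to the strong Szeg\H{o} formula.

\begin{Example}
Suppose that $\lim\alpha/N>0$, and let $\lambda$ have up to $N$ nonzero parts, all at most a fixed integer $n$. Take $\psi_i(x)=\max(x,t_-/2)^{\lambda_i}$. Then $\perm(T_j^{\lambda_i})\le\cT$, with equality with probability tending to one. Since $\cT/\langle\cT\rangle$ is bounded in mean square, $N!\,\langle T_1^{\lambda_1}\cdots T_N^{\lambda_N}\rangle$ is given by \eqref{szego} with $s=1$. Here \eqref{schr} has at most $n+1$ distinct unknowns $g_i$, and $G$ has rank at most $n$.
\end{Example}

\subsection{Unbounded $L$: monomial symmetric functions}

The monomial symmetric function $m_\lambda(T)$ is a constant multiple of $\perm(T_j^{\lambda_i})$.

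\begin{corollary}
Take the Jacobi weight with $\lim\alpha/N>0$. Let $\lambda$ be partitions with at most $N$ parts such that $\lambda_1\to\infty$, at any rate, and $\lambda_{\lceil uN\rceil}/\lambda_1\to Q(u)$ for almost every $u\in(0,1)$. Then, for suitable constants $b_N$, the variable $(\log m_\lambda(T)-b_N)/\lambda_1$ converges in law to a centred Gaussian of variance $\Sigma(f)$, where
\[
f'(x)=\frac1x\,Q\big(\mu([x,t_+])\big).
\]
\end{corollary}

\begin{proof}
Truncate at $t_-/2$ as in the last example, and put $F=\lambda_1^{-1}\log\cT$. By \eqref{switch} and Theorem \ref{T2}, it suffices to show that $f_N'(y)\to f'(y)$ for almost every $y\in I$.

Sort the truncated points $y,T_2,\dots,T_N$ as $x_1\ge\dots\ge x_N$. Draw $\pi$ with probability proportional to $\prod_jx_j^{\lambda_{\pi(j)}}$, and let $M_j$ be the mean of $\lambda_{\pi(j)}/\lambda_1$. Pairing permutations that differ by a transposition shows that $M_j$ decreases with $j$. Also $f_N'(y)=\langle M_{j(y)}\rangle/y$, where $j(y)$ is the rank of $y$, and $j(y)/N\to\mu([y,t_+])$.

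Put $D_m=\frac1N\sum_{j\le m}(\lambda_j/\lambda_1-M_j)$, so that $D_m\ge0$ and $D_N=0$. The entropy of $\pi$ is at most $\log N!$, so $\lambda_1\sum_jM_j\log x_j\ge\log(\cT/N!)$. Bound $\cT$ from below by keeping only the permutations that preserve $n$ consecutive blocks of nearly equal size. They form a fraction at least $n^{-N}$ of $\mathfrak S_N$. We obtain
\[
\sum_{m<N}D_m\log\frac{x_m}{x_{m+1}}=\frac1N\sum_j\Big(\frac{\lambda_j}{\lambda_1}-M_j\Big)\log x_j\le\frac Cn+\frac{\log n}{\lambda_1}.
\]
Since $n$ is arbitrary, the left side tends to zero. We have $|D_m-D_{m-1}|\le1/N$. With probability tending to one, any $\varepsilon N$ consecutive points span a length that is bounded below. Hence $\max_mD_m\to0$ in probability. The partial sums of the $M_j$ are concave, so $M_j\to Q(u)$ whenever $j/N$ tends to a continuity point $u$ of the monotone function $Q$.
\end{proof}

\begin{Example}
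For the permanent of the Vandermonde matrix, $\lambda=(N-1,\dots,1,0)$ and $Q(u)=1-u$. Its logarithm has nondegenerate Gaussian fluctuations of order $N$, with $f'(x)=\mu([t_-,x])/x$.
\end{Example}

\section{Conclusions}\label{concl}

For positive entries with $L$-Lipschitz logarithms, the fluctuations of $\log\perm(\psi_i(T_j))$ on the scale $L$ are those of a linear statistic. The variance formula \eqref{Sigma} therefore governs these nonlinear statistics as well. Any finite number of them are asymptotically jointly Gaussian with the conductance and the shot noise.

Theorem \ref{T1} gives no rate of convergence. When $\Sigma(f_N)=o(L^2)$ it says only that the fluctuations are $o(L)$. We have not treated entries that change sign, nor the moments $\langle\cT^s\rangle$ for unbounded $L$.

\appendix

\section{Estimates on the ensemble}\label{AppA}

Convolution with a very narrow product kernel changes a Lipschitz statistic by $o(1)$ uniformly. We may therefore assume that $F$ is smooth and $|\partial_jF|\le1$.

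\subsection{Convexity and the proof of Lemma \ref{L1}}

Set $T=x$, $T=x^2/4$ and $T=\sin^2(x/2)$ in the cases $(\textsf G)$, $(\textsf L)$ and $(\textsf J)$ respectively, so that $dT/dx=\sqrt{p(T)}$. The ordered $x_j$ have a density $e^{-U}$ on a convex set. For $N\ge2$ its Hessian satisfies
\begin{equation}\label{hess}
z\cdot U''z\ge c\Big(N\sum_jz_j^2+\sum_{i<j}\frac{(z_i-z_j)^2}{(x_i-x_j)^2}\Big).
\end{equation}
This is immediate for $(\textsf G)$. For $(\textsf L)$, up to a constant,
\[
U=\sum_j\Big[\frac{Nx_j^2}4-(2\alpha-1)\log x_j\Big]-\beta\sum_{i<j}\log|(x_i-x_j)(x_i+x_j)|,
\]
and every term is convex. For $(\textsf J)$,
\[
U=-\sum_j\Big[(2\alpha-1)\log\sin\frac{x_j}2+(2\gamma-1)\log\cos\frac{x_j}2\Big]-\beta\sum_{i<j}\log\Big|\sin\frac{x_i-x_j}2\,\sin\frac{x_i+x_j}2\Big| .
\]
The one-body part is convex. The Hessian of the pair part dominates both $\frac\beta2(N-1)\sum_jz_j^2$ and $\beta\sum_{i<j}(z_i-z_j)^2/(x_i-x_j)^2$. This proves \eqref{hess}.

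The Brascamp--Lieb inequality \cite{bl} states that $\var F\le\langle\nabla_xF\cdot(U'')^{-1}\nabla_xF\rangle$. In particular,
\begin{equation}\label{poinc}
\var F\le\frac CN\sum_j\big\langle p(T_j)\,|\partial_jF|^2\big\rangle .
\end{equation}
If $\langle F\rangle=0$, this gives $\langle F^2\rangle\le C$. Applied to $F^2$, it gives $\var(F^2)\le C\langle F^4\rangle^{1/2}$. So $\langle F^4\rangle$ is bounded. In the Jacobi case $|\nabla_xF|^2\le N$, and Gaussian concentration for uniformly log-concave measures \cite{books} bounds all exponential moments of $F-\langle F\rangle$.

For the second assertion we use the pair term of \eqref{hess} to control short scales, as in \cite{bey}. Given $\varepsilon>0$, choose finitely many disjoint compact intervals $J_a\subset I$, of lengths $\ell_a\le\varepsilon$ in the variable $x$. Choose smooth $w_a$ supported in $J_a$, with $0\le w_a\le1$ and $\int(1-\sum_aw_a)\,d\mu\le\varepsilon$. Put $v_a=\sqrt p\,w_a$ and $\tilde F=\E\,F^{\sum_a\zeta_av_a}$.

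By hypothesis $\tilde F-F\to0$ in mean square. Write $D_v=\frac1N\sum_jv(T_j)\partial_j$. Gaussian integration by parts gives
\[
D_{v_a}\tilde F=\E\big[\zeta_a\big(F^{\sum_b\zeta_bv_b}-F\big)\big]+O(1/N),
\]
which tends to zero in mean.

The gradient $y=\nabla_x\tilde F$ satisfies $|y_j|\le2\sqrt{p(T_j)}$ for large $N$. Split it as $y=y'+y''$. On the $n_a$ indices with $T_j\in J_a$, let $y'_j$ be $y_j$ minus its average over those indices. Elsewhere let $y'_j=0$. The pair term of \eqref{hess} is at least $\sum_an_a\ell_a^{-2}\sum_{T_j\in J_a}(z_j-\bar z_a)^2$, where $\bar z_a$ is the average of $z$ over the block. Hence
\[
y'\cdot(U'')^{-1}y'=\sup_z\,(2y'\cdot z-z\cdot U''z)\le C\sum_a\ell_a^2\le C\varepsilon .
\]
The first term of \eqref{hess} gives
\[
y''\cdot(U'')^{-1}y''\le\frac CN|y''|^2\le C\sum_a|D_{v_a}\tilde F|+C\int\Big(1-\sum_aw_a\Big)(1+p)\,d\hat\mu ,
\]
whose mean is at most $C\varepsilon+o(1)$. The constants do not depend on $\varepsilon$. Thus $\limsup\var F\le C\varepsilon$, and $\varepsilon$ is arbitrary.\qed

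\subsection{Integration by parts and the proof of Lemma \ref{L2}}

For $v\in C_c^\infty(I)$, integration by parts gives the loop equation \cite{johansson}
\begin{equation}\label{loop}
\langle D_v\Phi\rangle=\langle\delta_v\Phi\rangle,\qquad
\delta_v=N\!\int vV_N'\,d\hat\mu-\frac{\beta N}2\iint\frac{v(x)-v(y)}{x-y}\,d\hat\mu\,d\hat\mu+\Big(\frac\beta2-1\Big)\!\int v'\,d\hat\mu .
\end{equation}
Take $\Phi=\delta_v$ and subtract $\frac1N\langle\delta_{vv'}\rangle=0$. This yields
\begin{equation}\label{second}
\langle\delta_v^2\rangle=\frac1{N^2}\Big\langle\sum_jv'(T_j)^2+N\sum_jV_N''(T_j)v(T_j)^2+\beta\sum_{i<j}\Big(\frac{v(T_i)-v(T_j)}{T_i-T_j}\Big)^2\Big\rangle .
\end{equation}
The density $\rho$ is bounded on compact subsets of $I$. Hence $\lim_N\langle\delta_v^2\rangle\le C_J\|v\|_{H^{1/2}}^2$ for $v$ supported in a compact interval $J\subset I$.

Fix $K$ and write $v\xi_K=\sum_m\zeta_mb_m$, so that $\sum_mb_m^2=v^2$. Multiplication by $v$ is bounded from periodic $H^{1/2}$ to $H^{1/2}(\R)$, by interpolation between $L^2$ and $H^1$. So $\|\sum_mt_mb_m\|^2_{H^{1/2}}\le C|t|^2/H_K$ for every vector $t$. Here and below $C$ does not depend on $K$.

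Let $\delta$ and $DF$ be the vectors with entries $\delta_{b_m}$ and $D_{b_m}F$. Let $B$ be the Gram matrix of the $b_m$ in $L^2(\hat\mu)$. It is bounded and converges in probability to their Gram matrix $\bar B$ in $L^2(\mu)$. The preceding bounds give
\begin{equation}\label{gram}
\mathrm{Tr}\,\bar B\le C,\qquad\|\bar B\|\le\frac C{H_K},\qquad\lim_N\langle\delta\cdot\bar B\delta\rangle\le\frac C{H_K}\mathrm{Tr}\,\bar B .
\end{equation}

Assume $\langle F\rangle=0$. For $0\le s\le1$ put
\[
F_s=F^{sv\xi_K},\qquad e_m=\frac1N\sum_jb_m(T_j)\,(\partial_jF)(T^{sv\xi_K}).
\]
Then $\partial_sF_s=\zeta\cdot e$, $\partial_{\zeta_m}F_s=se_m$, and $D_{b_m}F_s=e_m+O_K(|\zeta|/N)$. We integrate by parts first in $T$, using \eqref{loop}, and then in $\zeta$:
\begin{align*}
\frac d{ds}\E\langle F_s^2\rangle&=\E\langle(\zeta\cdot\delta)F_s^2\rangle+o(1)=2s\,\E\langle F_s\,\delta\cdot e\rangle+o(1),\\
\frac d{ds}\E\langle FF_s\rangle&=\E\langle\zeta\cdot(F\delta-DF)\,F_s\rangle+o(1)=s\,\E\langle F\,\delta\cdot e-DF\cdot e\rangle+o(1).
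\end{align*}

By the Cauchy--Schwarz inequality, $(t\cdot e)^2$ and $(t\cdot DF)^2$ are at most $t\cdot Bt$ for every vector $t$. Therefore
\[
|DF\cdot e|\le\|B\|,\qquad|\delta\cdot e|\le(\delta\cdot\bar B\delta)^{1/2}+|\delta|\,\|B-\bar B\|^{1/2}.
\]
The fourth moments of $F$ and $F_s$ are bounded uniformly in $K$, because $|F_s-F|\le\int|v\xi_K|\,d\hat\mu$. By \eqref{gram}, both derivatives are at most $CH_K^{-1/2}+o(1)$ in absolute value. Since
\[
(F_1-F)^2=(F_1^2-F^2)-2(FF_1-F^2),
\]
we obtain $\limsup_N\E\langle(F_1-F)^2\rangle\le CH_K^{-1/2}$. This tends to zero with $K$.\qed

\subsection{Local density and the proof of Lemma \ref{L3}}

We first derive a weak form of the local law, by the loop equation method of \cite{bmp}. Let $J'\subset I$ be a compact neighbourhood of $J$, and let $w\in C_c^\infty(I)$ equal $1$ near $J'$. For $E\in J'$ and fixed $r\ge1$, put
\[
z=E+\frac{ir}N,\qquad m_N=\int\frac{d\hat\mu(x)}{x-z},\qquad b(x)=\frac{w(x)}{x-z}.
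\]
The divided difference of $b$ is $-(x-z)^{-1}(y-z)^{-1}$ plus a bounded smooth term. Also $\int|x-z|^{-2}d\hat\mu\le N|m_N|/r$. Applying \eqref{second} to the real and imaginary parts of $b$, we find for $N\ge r$
\[
\langle|\delta_b/N|^2\rangle\le Cr^{-2}\langle1+|m_N|^2\rangle .
\]
On the other hand, \eqref{loop} gives
\[
\frac{\delta_b}N=\frac\beta2m_N^2+V_N'(E)\,m_N+R_N+O(|m_N|/r),\qquad
R_N=\int\frac{wV_N'(x)-V_N'(E)}{x-z}\,d\hat\mu+\frac\beta2\iint k_z\,d\hat\mu\,d\hat\mu ,
\]
where $k_z$ is the divided difference of $(1-w(x))/(x-z)$. The variable $R_N$ is bounded and converges in probability to a real constant.

The limiting quadratic polynomial in $m_N$ thus has real coefficients. One of its roots is $m=\int d\mu(x)/(x-E-i0)$. To see this, let $N\to\infty$ in $\langle\delta_b\rangle=0$ at fixed $z$, and then let $z\to E$. The polynomial therefore equals $\frac\beta2(m_N-m)(m_N-\bar m)$. Since $\mathrm{Im}\,m_N>0$, we have $|m_N-\bar m|\ge\pi\rho(E)\ge c$. For $r$ above a constant $r_0$, the error terms containing $m_N$ can be absorbed. We conclude that $\langle|m_N|^2\rangle$ is bounded uniformly in $E\in J'$ and large $N$, and that
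\begin{equation}\label{local}
\limsup_N\langle|m_N-m|^2\rangle^{1/2}\le C/r .
\end{equation}

Now let $v=t>0$ on an interval $J_0\subset J$; negative values are treated in the same way. The points $E$ within $O(1/N)$ of a jump of $v$ contribute $o(1)$ to the integral in the lemma, because $\mu$ has no atoms. For the other $E\in J_0$,
\[
\cN_T(E)-\cN_{T^v}(E)=\sum_j\mathbf 1_{[0,t)}\big(N(E-T_j)\big).
\]
Replace the indicator by its convolution with the Poisson kernel $P_r(y)=r/(\pi(y^2+r^2))$. The two functions differ in $L^1$ by at most $2\int\min(t,|y|)P_r(y)\,dy\le C\sqrt{tr}$. After integration over $J_0$, the replacement costs at most $C\sqrt{tr}\,|J_0|$ in the limit. The smoothed sum is
\[
\frac1\pi\int_0^t\mathrm{Im}\,m_N\Big(E-\frac yN+\frac{ir}N\Big)\,dy .
\]
By \eqref{local}, its mean distance from $t\rho$ in $L^1(J_0)$ is at most $C|J_0|\,t/r$ in the limit. For $t\ge r_0^3$, the choice $r=t^{1/3}$ gives the bound $C|J_0|t^{2/3}$. For smaller $t$ the trivial bound $2t\mu(J_0)$ suffices. Summing over the steps of $v$ proves the lemma.\qed

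\section{Dense permanents: proof of Proposition \ref{P}}\label{AppB}

The functions $\log a_i$ are $2L$-Lipschitz. By \eqref{schr}, the $a_i$ are uniformly Lipschitz and lie between two positive constants $c$ and $C$. Put $A_{ij}=a_i(x_j)$. We must show that $\perm A=N!\det(1-G)^{-1/2}(1+o(1))$.

Let $r_i=\frac1N\sum_jA_{ij}$ and $K_{ij}=(A_{ij}-r_i)/N$. By \eqref{schr}, $r_i-1=\frac1N\sum_kd_{ik}$, so $\sum_i(r_i-1)^2\to0$. Also
\[
N(KK^{\mathsf T}-G)_{ik}=d_{ik}-(r_ir_k-1).
\]
The trace norm is at most $\sqrt N$ times the Hilbert--Schmidt norm, so $KK^{\mathsf T}-G\to0$ in trace norm.

All row and column sums of $K$ vanish. Write its singular value decomposition as $NK=\sum_k\sigma_ku_kv_k^{\mathsf T}$, where $|u_k|^2=|v_k|^2=N$ and these vectors have zero sum. On vectors of zero sum, $K$ acts as the nonnegative matrix $(A_{ij}-c)/N$. The Schur test then gives $\sigma_1\le1-c+o(1)$. Approximating the $a_i$ by step functions on $n$ equal intervals gives $\sum_{k>n}\sigma_k^2\le C/n^2$, so $\sum_k\sigma_k$ is bounded. It now suffices to prove that
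\[
\frac{\perm A}{N!}=\prod_k(1-\sigma_k^2)^{-1/2}+o(1).
\]

Let $w_0,w_1,\dots$ be independent standard complex Gaussians. Put $y=\sum_{k\ge1}\sqrt{\sigma_k}\,w_ku_k$ and $y'=\sum_{k\ge1}\sqrt{\sigma_k}\,\bar w_kv_k$. By Wick's formula,
\[
\perm A=\E\prod_i(r_iw_0+y_i)\prod_j(\bar w_0+y_j').
\]
Rotate all the $w_k$ by the phase of $w_0$ and factor out $|w_0|^{2N}$. This gives
\[
\frac{\perm A}{N!}=\E\,\Pi,\qquad\Pi=\prod_i\Big(r_i+\frac{y_i}{\sqrt R}\Big)\prod_j\Big(1+\frac{y_j'}{\sqrt R}\Big),
\]
where $R$ is independent of $y,y'$ and has density $R^Ne^{-R}/N!$.

We have $\sum_k\sigma_k^2u_{ki}^2=N(KK^{\mathsf T})_{ii}\le C$ and $\sum_ku_{ki}^2\le N$. Hence $\E|y_i|^2\le C\sqrt N$, while $\sum_i\E|y_i|^2\le CN$. It follows that $\sum_i\E|y_i|^3\le CN^{5/4}$, and likewise for $y'$. Expand the logarithms of the factors of $\Pi$. The linear terms cancel, and
\[
\Pi=\exp\Big(-\frac12\sum_k\sigma_k(w_k^2+\bar w_k^2)\Big)+o(1)\quad\text{in probability.}
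\]
The exponential has mean $\prod_k(1-\sigma_k^2)^{-1/2}$.

It remains to check uniform integrability. Put $Y=(1+\varepsilon)\sum_k\sigma_k|w_k|^2$, with $\varepsilon>0$ so small that $\E e^{(1+3\varepsilon)Y}$ is bounded. The exponential above is at most $e^Y$. The inequality of arithmetic and geometric means, applied to the squared moduli of the factors, gives $|\Pi|\le C(1+Y/R)^N$. On the event $R\ge(1-\varepsilon)N$ this is at most $Ce^{Y/(1-\varepsilon)}$, which is uniformly integrable. The complementary event contributes at most
\[
C\,\E\int_0^{(1-\varepsilon)N}\frac{(t+Y)^Ne^{-t}}{N!}\,dt\le C\,\E\big[e^Y\mathbf 1_{\{R<(1-\varepsilon)N+Y\}}\big],
\]
which tends to zero.\qed

\section{Linear statistics}\label{AppC}

Let $f$ be smooth, with bounded derivative, and polynomial on $I$. Let $X$ be the centred version of $\sum_jf(T_j)$. We recall the standard proof \cite{johansson,llw} that $X$ tends to a Gaussian of variance $\Sigma(f)$, in a form that covers all our parameter ranges.

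By \eqref{equil} there is $v\in C_c^\infty(\R)$, a smooth multiple of $p$, such that $\rho v=\frac1{\pi\beta}\sum_{k\ge1}c_k\sin k\theta$ on $I$. Identity \eqref{loop} still holds for this $v$, because $p\,\omega$ vanishes at the finite ends of the domain.

Substitute $\hat\mu=\mu_N+(\hat\mu-\mu_N)$ in $\delta_v$, where $\mu_N$ is the law of $T_1$. The divided difference of $v$ equals $\int_0^1v'(tx+(1-t)y)\,dt$. Expanding $v'$ in a Fourier integral and using \eqref{poinc}, we see that the part of $\delta_v$ that is quadratic in $\hat\mu-\mu_N$ is $O(1/N)$ in mean absolute value. So is the fluctuation of $\int v'd\hat\mu$. What remains is a constant plus the linear statistic of
\[
vV_N'(x)-\beta\int\frac{v(x)-v(y)}{x-y}\,d\mu_N(y).
\]
These functions are uniformly Lipschitz. By \eqref{equil}, they converge on $I$ to
\[
\beta\,\mathrm{P.V.}\!\int\frac{\rho(y)v(y)}{x-y}\,dy=f(x)-c_0 .
\]
Theorem \ref{T2}(a), whose proof does not use this appendix, and $\langle\delta_v\rangle=0$ now give $\langle|\delta_v-X|\rangle\to0$. Since $\int vf'\,d\mu=\Sigma(f)$, equation \eqref{loop} yields
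\[
\frac d{ds}\langle e^{isX}\rangle=i\langle\delta_ve^{isX}\rangle+o(1)=-s\,\Sigma(f)\,\langle e^{isX}\rangle+o(1),
\]
locally uniformly in $s$. Hence $\langle e^{isX}\rangle\to e^{-s^2\Sigma(f)/2}$.

\end{document}
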